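\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\title[Conditioning of Real and Complex Canonical Decompositions]{A Superpolynomial Gap in Conditioning between Real and Complex Canonical Tensor Decompositions: A PDE with Rough Lognormal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Separated representations; Alternating least squares; Condition number; Tensor nuclear norm; Greedy approximation; Lognormal diffusion}

\begin{abstract}
We ask how well conditioned a canonical tensor approximation to the solution of an elliptic PDE with random data can be. The coefficient is lognormal with Mat\'ern smoothness $\nu$ on a bounded Lipschitz domain in $\R^m$, $m\ge2$, and the variables are those of a trigonometric Karhunen--Lo\`eve expansion. For $\nu<m/2$ we prove that every real separated representation with small error $\epsilon$ and rank polynomial in $1/\epsilon$ has, in every direction, an alternating least squares matrix with condition number at least $\exp\big(c(\log\frac1\epsilon)^{2m/(m+2\nu)}\big)$. The factors and the algorithm that produces them are arbitrary, and the bound is attained up to the value of $c$. With complex factors, or when $\nu\ge m/2$, the rank and all condition numbers can be polynomial in $1/\epsilon$. For the standard Karhunen--Lo\`eve expansion on the domain we prove a superpolynomial gap when $\nu<(m+1)/4$, which includes the isotropic exponential covariance. Wherever the gap is proved, greedy rank-one approximation takes superpolynomially many steps over $\R$ and polynomially many over $\C$.
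\end{abstract}

\maketitle

\section{Introduction}

The solution of a PDE with random data depends on a spatial variable $x$ and on many random inputs $z_1,z_2,\dots$. One way to keep such a function manageable is to approximate it by a separated representation, or canonical tensor decomposition \cite{BM,DI,Nouy},
\begin{equation}\label{eq:sep}
v=\sum_{l=1}^r s_l\,v_0^l(x)\,v_1^l(z_1)\cdots v_d^l(z_d).
\end{equation}
Here the factors have unit norm, the $s$-values $s_l$ are positive, and $r$ is the separation rank. The factors are free to adapt to the solution. They are usually computed by alternating least squares (ALS), which updates direction $k$ by solving a linear system with an $r\times r$ Gram matrix $B_k$.

These matrices can be badly conditioned. For an elliptic PDE with a random coefficient, Reynolds, Doostan and Beylkin \cite{RDB} report condition numbers above $10^{13}$, along with a loss of accuracy in their solver. Their randomized ALS uses projections onto random tensors to bring $\kappa(B_k)$ down to about its square root. Such projections are now much better understood \cite{BerMus}. Other remedies include QR factorization \cite{MVLB} and regularization \cite{BM,DVI}. Behind all of them lies the question whether an accurate, short and well-conditioned representation of the solution exists at all. Terms that diverge and cancel are known to occur at a prescribed rank \cite{dSL}, but this leaves open that a few more terms would remove them. The approximation theory of parametric PDEs \cite{BCD,BCDM,BCM} counts terms and ranks. We know of no earlier superpolynomial lower bound on the conditioning of all canonical approximations of polynomial rank to such a solution.

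In this paper we answer the question for the diffusion equation with a lognormal Mat\'ern coefficient of smoothness $\nu$ in $m\ge2$ space dimensions. The answer depends on whether the factors are real or complex. Let the $z_k$ be the variables of a trigonometric Karhunen--Lo\`eve (KL) expansion, and let $\nu<m/2$. We show that every real representation \eqref{eq:sep} with sufficiently small root mean square $H^1_0$ error $\epsilon$ satisfies
\begin{equation}\label{eq:intro}
r\,\kappa(B_k)\ge\exp\Big(c\big(\log\tfrac1\epsilon\big)^{2m/(m+2\nu)}\Big),\qquad k=0,\dots,d.
\end{equation}
The constant $c$ does not depend on $r$ or $d$. The right-hand side exceeds every power of $1/\epsilon$, and so does its square root. We construct real representations of polynomial rank that attain \eqref{eq:intro} up to the value of $c$. We also construct complex representations, in the same variables, for which $r$ and all $\kappa(B_k)$ are polynomial in $1/\epsilon$. For $\nu\ge m/2$ real factors do as well, so the threshold is exact. For the standard KL expansion on the physical domain the constructions are unchanged, and we prove a superpolynomial lower bound, with a smaller exponent, when $\nu<(m+1)/4$.

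The lower bound rests on a symmetry. The frequency distribution of a real function of one variable is even. For a real product function, therefore, the frequencies in different variables have independent random signs, and the frequency along a direction that involves many variables is concentrated near zero. The solution of the PDE does have high frequencies along such a direction. They come from a small inclusion in the coefficient, which involves many KL modes and resonates at a complex value of the contrast. Real terms can reproduce these frequencies only if their $s$-values add up to a large number.

Our constructions start from the weighted Hermite estimates of Bachmayr, Cohen, DeVore and Migliorati \cite{BCDM} and the wavelet expansions of Bachmayr, Cohen and Migliorati \cite{BCM}. Those papers obtain algebraic rates for rough fields by leaving the KL variables, and they suggest that KL variables are a poor choice for polynomial chaos; see \cite{EST} for a numerical comparison. We keep the KL variables and allow arbitrary factors. The quantity we estimate is an approximate tensor nuclear norm. That the nuclear norm can depend on the field of scalars is known \cite{FL}.

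Section~\ref{sec:back} fixes the setting and collects background. Section~\ref{sec:main} proves the lower bound (Theorem~\ref{thm:lower}) and the upper bounds (Theorem~\ref{thm:upper}). Section~\ref{sec:ex} gives three examples, the last of which concerns greedy approximation. Section~\ref{sec:disc} discusses the scope of the results, and Appendix~A contains three supporting proofs.

\section{Notation and Background}\label{sec:back}

\subsection{Notation}

Let $D\subset\R^m$, $m\ge2$, be a bounded Lipschitz domain and let $V=H_0^1(D)$, complexified when needed. The variables $z=(z_1,z_2,\dots)$ are independent standard Gaussians with joint law $\gamma$. We write $\|\cdot\|$ for the norms of $L^2(\gamma)$ and $L^2(\gamma;V)$ and for operator norms, $\|\cdot\|_\infty$ for the norm of $L^\infty(D)$, and $|\cdot|$ for the $\ell^2$ norm. Dot products are bilinear, and $*$ is the entrywise product of vectors or matrices. Constants $c,C>0$ may change from line to line. They may depend on $D$, on the expansion of the field and on parameters already fixed, but never on $\epsilon$, $r$, $d$ or the length $\rho$ introduced below.

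In \eqref{eq:sep}, $v_0^l\in V$, the $v_k^l$ are arbitrary square integrable functions of $z_k$, and $d$ is any finite number. The representation is \emph{real} if all factors are real valued, and \emph{complex} if complex values are allowed. For a scalar function the factors $v_0^l$ are omitted. We put
\[
S(v)=\sum_{l=1}^r s_l .
\]
Like $r$, this number belongs to the representation and not only to the function.

\subsection{ALS matrices and cancellation}

Let $G_k$ be the Gram matrix of $v_k^1,\dots,v_k^r$. The ALS matrix $B_k$ is the entrywise product of the $G_i$ with $0\le i\le d$, $i\ne k$. Its condition number is $\kappa(B_k)=\lambda_{\max}(B_k)/\lambda_{\min}(B_k)\in[1,\infty]$. If $A$ and $G$ are positive semidefinite and $G$ has unit diagonal, Schur's product theorem gives
\begin{equation}\label{eq:schur}
\lambda_{\min}(A*G)\ge\lambda_{\min}(A);
\end{equation}
compare \cite[Lemma 1]{RDB}. The next lemma reduces the study of $\kappa(B_k)$ to that of $S(v)$.

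\begin{lem}\label{lem:cond}
Let $v\neq0$ be a $V$-valued representation of rank $r$.
\begin{enumerate}
\item[(a)] For every $k$, $r\,\kappa(B_k)\ge S(v)^2/\|v\|^2$.
\item[(b)] Let $0<\epsilon<1$ and $S\ge\max\{1,S(v)\}$. There is a representation $v'$ of rank at most $r$, with the same variables and the same field of scalars, such that $\|v-v'\|\le2\epsilon$, and $S(v')$ and the condition numbers of all its ALS matrices are at most $(2rS/\epsilon)^C$. Here $C$ is absolute.
\end{enumerate}
\end{lem}

\noindent The proof is in Appendix~A.

\subsection{Elliptic PDE with random coefficient}

For $b\in L^\infty(D)$ let $u(b)\in V$ and $J(b)$ be defined by
\begin{equation}\label{eq:pde}
-\nabla\cdot(e^{b}\nabla u(b))=1\ \text{ in }D,\qquad J(b)=\int_Du(b)\,dx .
\end{equation}
By the Lax--Milgram lemma, $u$ is holomorphic on the set $\|\operatorname{Im}b\|_\infty<3/2$, and there
\begin{equation}\label{eq:LM}
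\|u(b)\|_V+|J(b)|\le C\exp(\|\operatorname{Re}b\|_\infty).
\end{equation}

We take $b$ to be the restriction to $D$ of a centered Gaussian Mat\'ern field. Its spectral density is a positive multiple of $(l_c^{-2}+|\omega|^2)^{-\beta}$, where $l_c>0$, $\beta=\nu+m/2$ and $\nu>0$. Fix $0<\alpha<\min\{\nu,1\}$. Then $b$ is a Gaussian element of a separable subspace of $C^\alpha(\overline D)$. Hence $\|b\|_\infty$ has all exponential moments, and $\mathbb P\{\|b\|_{C^\alpha}\le\eta\}>0$ for every $\eta>0$ \cite{Bog}. We write
\[
b=\sum_{k\ge1}\sqrt{\lambda_k}\,\varphi_k\,z_k,\qquad\lambda_1\ge\lambda_2\ge\dots>0,
\]
with $(\varphi_k)$ a real orthonormal basis of $L^2(D_*)$, in one of two ways.
\begin{itemize}
\item In the \emph{standard expansion}, $D_*=D$ and $(\lambda_k,\varphi_k)$ are the eigenpairs of the covariance operator on $D$. We set $\mu=(m+1)/4$.
\item In a \emph{trigonometric expansion}, $b$ is the restriction of a stationary field on a torus $D_*\supset\overline D$, whose covariance has Fourier coefficients comparable to $(1+|j|)^{-2\beta}$, $j\in\mathbb Z^m$. The $\varphi_k$ are uniformly bounded trigonometric functions. Such a continuation is provided by the proof of \cite[Theorem 2.3]{BCM}. We set $\mu=m/2$.
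\end{itemize}
Through either expansion, $u=u(b)$ and $J=J(b)$ become functions of $z$.

For $y\in\ell^2$ let $b_y=\sum_k\sqrt{\lambda_k}\varphi_ky_k$. In both cases $y\mapsto b_y$ is an isomorphism of $\ell^2$ onto the reproducing kernel space $H^\beta(D_*)$, and $\lambda_k\le Ck^{-2\beta/m}$ \cite[Section 3]{BCM}. The Gagliardo--Nirenberg inequality gives
\begin{equation}\label{eq:GN}
\|b_y\|_\infty\le C\|b_y\|_{L^2(D_*)}^{\nu/\beta}\,|y|^{m/(2\beta)} .
\end{equation}
In particular,
\begin{equation}\label{eq:band}
\|b_y\|_\infty\le C\lambda^{\nu/(2\beta)}|y|\qquad\text{if $y$ is supported on }\{k:\lambda_k\le\lambda\}.
\end{equation}

\subsection{Definitions and Gaussian analysis}

Let $g$ be a standard Gaussian sequence. Suppose that $|w_k|\le1$ and that $\|b_{w*y}\|_\infty\le\sigma|y|$ for all $y$. The field $b_{w*g}$ then has pointwise standard deviation at most $\sigma$, and its increments have standard deviation at most $C|x-x'|^\alpha$. Dudley's entropy bound and Gaussian concentration \cite{Bog} give
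\begin{equation}\label{eq:sup}
\big(\E\|b_{w*g}\|_\infty^{2p}\big)^{1/(2p)}\le C\sigma\sqrt{p+\log(2+1/\sigma)},\qquad p\ge1 .
\end{equation}

Let $H_\n(z)=\prod_kH_{n_k}(z_k)$ be the orthonormal Hermite polynomials. For complex $t\in\ell^2$ put
\[
E_t(z)=\exp\big(t\cdot z-\tfrac12t\cdot t\big)=\sum_\n\frac{t^\n}{\sqrt{\n!}}H_\n(z),\qquad\|E_t\|=e^{|t|^2/2}.
\]
The Fourier--Wiener transform $F\mapsto\widehat F$ is the unitary map of $L^2(\gamma)$ that multiplies $H_\n$ by $(-i)^{\sum_kn_k}$. It acts on products factor by factor, and $\widehat{E_t}=E_{-it}$. We call its variable $\xi$. For real $y\in\ell^2$, the unitary shift
\[
(T_yF)(z)=F(z+y)\exp\big(-\tfrac12y\cdot z-\tfrac14|y|^2\big)
\]
satisfies
\begin{equation}\label{eq:shift}
\widehat{T_yF}(\xi)=e^{iy\cdot\xi/2}\,\widehat F(\xi).
\end{equation}
This is checked directly on the $E_t$, whose span is dense.

\section{Conditioning of real and complex representations}\label{sec:main}

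\subsection{Frequencies of real product functions}

The lower bound uses the reality of the factors only through the following lemma.

\begin{lem}\label{lem:real}
Let $h$ be a finitely supported real sequence, let $A,R>0$, and let
\[
\Omega=\{\xi:\ |h\cdot\xi|\ge A,\ |h*\xi|\le R\}.
\]
Every real scalar representation $v$ satisfies $\|1_\Omega\widehat v\|\le\sqrt2\,e^{-A^2/(4R^2)}S(v)$.
\end{lem}

\begin{proof}
If $f$ is a real function of one variable, the parity of the Hermite polynomials gives $\widehat f(-\xi)=\overline{\widehat f(\xi)}$. So for a real product function $w$ of norm one, $|\widehat w|^2d\gamma$ is a product of symmetric probability measures. Conditionally on the moduli $|\xi_k|$, the signs of the $\xi_k$ are independent and uniform. Hoeffding's inequality gives $\|1_\Omega\widehat w\|^2\le2e^{-A^2/(2R^2)}$. Now sum over the terms of $v$.
\end{proof}

We look for a set $\Omega$ of this form that has comparatively large mass under the finite measure
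\[
d\varpi=|\widehat J\,|^2\,d\gamma .
\]

\subsection{Frequencies of the solution}

We begin with an upper bound of Paley--Wiener type.

\begin{lem}\label{lem:mom}
There is $C_1$ such that, for all real $y\in\ell^2$ and all integers $p\ge1$,
\[
\|y\cdot\xi\|_{L^{2p}(\varpi)}\le C_1\big(\sqrt p\,|y|+p\,\|b_y\|_\infty\big).
\]
\end{lem}

\begin{proof}
First let $\|b_y\|_\infty\le1$. By \eqref{eq:LM}, the map
\[
\zeta\mapsto J(b+\zeta b_y)\exp\big(-\tfrac12\zeta\,y\cdot z-\tfrac14\zeta^2|y|^2\big)\in L^2(\gamma)
\]
is holomorphic for $|\operatorname{Im}\zeta|<3/2$. For real $\zeta$ its transform is $e^{i\zeta y\cdot\xi/2}\widehat J$. The identity theorem, applied after restriction to each set $\{|y\cdot\xi|\le R\}$, extends this to the strip. Taking norms at $\zeta=\pm i$ gives
\[
\int\cosh(y\cdot\xi)\,d\varpi\le Ce^{|y|^2/2}.
\]
For general $y\ne0$, apply this to $ty$ with $t=\min\{\sqrt p/|y|,\,1/\|b_y\|_\infty\}$, and use $x^{2p}\le(2p/t)^{2p}\cosh(tx)$.
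\end{proof}

For a lower bound we perturb the coefficient by a small inclusion
\[
\psi_\rho(x)=\psi\big((x-x_0)/\rho\big),
\]
where $\psi$ is smooth, radial and supported in the closed unit ball $\mathcal B$. To leading order the effect on $J$ is described by a polarization tensor \cite{AK}. We use a pole of this tensor as a function of the contrast.

\begin{lem}\label{lem:pole}
There are a profile $\psi$, a ball $U$ with $\overline U\subset D$, a number $\eta>0$, and a bounded domain $\mathcal O\subset\C$ containing a real interval $I$ and a circle $\Gamma$, with the following property. Let $\rho$ be small, let $x_0\in U$, and let $\mathcal E\subset\{\|b\|_{C^\alpha}\le\eta\}$ be an event of positive probability. Then
\[
\Phi(\zeta)=\rho^{-m}\,\E\big[J(b)-J(b+\zeta\psi_\rho)\,\big|\,\mathcal E\big],\qquad\zeta\in I,
\]
extends holomorphically to $\mathcal O$, and
\[
\sup_{\mathcal O}|\Phi|\le C,\qquad\sup_\Gamma|\Phi-G|\ge c\quad\text{for every entire function }G .
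\]
The constants do not depend on $\rho$, $x_0$ or $\mathcal E$.
\end{lem}

\begin{proof}
\emph{Step 1: the problem in $\R^m$.} Let $\Pi$ be the orthogonal projection of $L^2(\R^m;\C^m)$ onto gradient fields. Put $Q_\zeta=e^{\zeta\psi}-1$ and $A(\zeta)=\mathrm{Id}+\Pi Q_\zeta$. The commutator of the singular integral $\Pi$ with a function in $C_c^\infty$ is compact \cite{Uch}, and $Q_\zeta+Q_{-\zeta}+Q_\zeta Q_{-\zeta}=0$. Hence $A(\zeta)A(-\zeta)$ and $A(-\zeta)A(\zeta)$ are compact perturbations of the identity. Since $A(0)=\mathrm{Id}$, the analytic Fredholm theorem shows that $A(\zeta)$ is invertible outside a closed discrete set $Z$.

Let $0\le\psi\le1$, with $\psi=1$ for $|x|\le1-\tau$. Write $t=|x|$ and $a=e^{\zeta\psi}$, and let $\mathbf e\in\R^m$. The function $w(t)\,\mathbf e\cdot x/t$ is annihilated by $\nabla\cdot a\nabla$ if
\[
(aw')'+\frac{m-1}{t}\,aw'=\frac{m-1}{t^2}\,aw .
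\]
Take the solution with $w=t$ for $t\le1-\tau$. For $t\ge1$ it equals $w_+(\zeta)t+w_-(\zeta)t^{1-m}$. The functions $w_\pm$ are entire, $w_+(0)=1$, and they have no common zero, by uniqueness for the ODE. On $[1-\tau,1]$ the first order system for $(w,aw')$ has coefficients bounded independently of $\tau\le1/2$. So, as $\tau\to0$,
\[
w_+(\zeta)=\frac{(m-1)w(1)+w'(1)}{m}\longrightarrow\frac{m-1+e^\zeta}{m}
\]
locally uniformly. The limit has a zero because $m\ge2$. By Hurwitz's theorem we can fix $\tau$ and $\psi$ so that $w_+$ has a zero $\zeta_0$. Add the zeros of $w_+$ to $Z$.

For $\zeta\notin Z$ let $W=w(t)\,\mathbf e\cdot x/(t\,w_+)$ and $X_0=\nabla W-\mathbf e$. Then $X_0$ is a square integrable gradient, and $\nabla\cdot(a\nabla W)=0$ reads $A(\zeta)X_0=-\Pi(Q_\zeta\mathbf e)$. Integration by parts over $\mathcal B$ gives
\begin{equation}\label{eq:polar}
\int Q_\zeta\,\mathbf e\cdot(\mathbf e+X_0)\,dx=\int_{\partial\mathcal B}(\mathbf e\cdot x)(\partial_tW-W)=|\mathbf e|^2M(\zeta),
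\end{equation}
where $M=-|\partial\mathcal B|\,w_-/w_+$. Thus $M$ has a pole at $\zeta_0$, of order $j$ say. Choose a small circle $\Gamma$ about $\zeta_0$ that neither meets nor encloses another point of $Z$. Since $\oint_\Gamma(\zeta-\zeta_0)^{j-1}M\,d\zeta\ne0$, there is $c_*>0$ with
\begin{equation}\label{eq:dist}
\sup_\Gamma|M-G|\ge c_*\qquad\text{for all entire }G .
\end{equation}
Choose a compact real interval $I$ of positive length disjoint from $Z$, and a bounded domain $\mathcal O\supset I\cup\Gamma$ whose closure avoids $Z$. On $\mathcal O$ the inverses $A(\zeta)^{-1}$ are uniformly bounded.

\emph{Step 2: the problem in $D$.} The function $u(0)$ is smooth in $D$ and not constant. Choose $U$ so that $|\nabla u(0)|\ge c$ on $U$, and let $\mathbf e=\nabla u(0)(x_0)$. Let $\|b\|_{C^\alpha}\le\eta\le1$. We have
\[
-\nabla\cdot\big(e^b\nabla(u(b)-u(0))\big)=\nabla\cdot\big((e^b-1)\nabla u(0)\big).
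\]
The energy estimate and interior regularity \cite[Theorems 8.17 and 8.32]{GT} give $|\nabla u(b)-\nabla u(0)|\le C\eta$ on a fixed neighborhood of $\overline U$. Hence $Y(x)=\nabla u(b)(x_0+\rho x)$ satisfies $|Y-\mathbf e|\le C(\eta+\rho)$ on $\mathcal B$.

Let $D_\rho=(D-x_0)/\rho$, and let $\Pi_\rho$ be the orthogonal projection onto $\nabla H_0^1(D_\rho)$. Fields in the range of the projection $\Pi-\Pi_\rho$ are curl free and divergence free in $D_\rho$, so they are harmonic on a ball of radius $c/\rho$. The mean value property gives $\|1_{\mathcal B}(\Pi-\Pi_\rho)\|\le C\rho^{m/2}$, and the adjoint has the same bound.

Let $\tilde b(x)=b(x_0+\rho x)$, extended by zero, and put
\[
\tilde A(\zeta)=\mathrm{Id}+\Pi_\rho\big(e^{\tilde b+\zeta\psi}-1\big)=A(\zeta)+\Pi_\rho(e^{\tilde b}-1)e^{\zeta\psi}-(\Pi-\Pi_\rho)Q_\zeta .
\]
Then $\|\tilde A-A\|\le C(\eta+\rho)$ on $\mathcal O$. For small $\eta$ and $\rho$, the field
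\[
X(\zeta)=-\tilde A(\zeta)^{-1}\Pi_\rho\big(e^{\tilde b}Q_\zeta Y\big)
\]
is therefore holomorphic on $\mathcal O$, and $\|X-X_0\|_{L^2}\le C(\eta+\rho)$.

For $\zeta\in I$, subtracting the weak forms of \eqref{eq:pde} for $b$ and $b+\zeta\psi_\rho$ shows that $Y+X(\zeta)=\nabla u(b+\zeta\psi_\rho)(x_0+\rho\,\cdot)$. Testing each equation with the solution of the other gives
\[
\rho^{-m}\big(J(b)-J(b+\zeta\psi_\rho)\big)=\int e^{\tilde b}Q_\zeta\,Y\cdot(Y+X(\zeta))\,dx .
\]
The right-hand side is holomorphic on $\mathcal O$, and by \eqref{eq:polar} it lies within $C(\eta+\rho)$ of $|\mathbf e|^2M(\zeta)$. The same is true of its conditional mean $\Phi$. For small $\eta$ and $\rho$ the claim follows from \eqref{eq:dist}.
\end{proof}

From now on $\psi$ and $U$ are fixed, and $h=h(x_0,\rho)\in\ell^2$ is defined by $b_h=\psi_\rho$ on $D_*$. By scaling,
\begin{equation}\label{eq:h}
|h|\le C\rho^{-\nu},\qquad\sum_k\lambda_kh_k^2=\|\psi_\rho\|_{L^2}^2\le C\rho^m .
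\end{equation}

\begin{lem}\label{lem:high}
There is $C_0\ge1$ such that, for small $\rho$, all $x_0\in U$ and all $L\ge\rho^{-2\nu}$,
\[
\varpi\{|h\cdot\xi|\ge L\}\ge e^{-C_0L}.
\]
\end{lem}

\begin{proof}
Call the left-hand side $\delta^2$. Define $F_\zeta\in L^2(\gamma)$ by
\[
\widehat{F_\zeta}=e^{i\zeta h\cdot\xi/2}\,1_{\{|h\cdot\xi|<L\}}\,\widehat J .
\]
This is an entire function of $\zeta$ with $\|F_\zeta\|\le e^{L|\zeta|/2}\|J\|$. By \eqref{eq:shift}, $\|F_\zeta-T_{\zeta h}J\|=\delta$ for real $\zeta$.

Let $\mathcal E=\{\|b\|_{C^\alpha}\le\eta,\ |h\cdot z|\le L\}$. Since $|h|/L\le C\rho^\nu$, its probability is bounded below for small $\rho$. Let $\Phi$ be as in Lemma~\ref{lem:pole}, and consider the entire function
\[
G(\zeta)=\rho^{-m}\,\E\Big[J-\exp\big(\tfrac12\zeta\,h\cdot z+\tfrac14\zeta^2|h|^2\big)F_\zeta\ \Big|\ \mathcal E\Big].
\]
We have $|h|^2\le CL$ and $\rho^{-m}\le e^{CL}$. Therefore $|\Phi-G|\le e^{CL}$ on $\mathcal O$ and $|\Phi-G|\le e^{CL}\delta$ on $I$. The two-constants theorem gives $|\Phi-G|\le e^{CL}\delta^\vartheta$ on $\Gamma$, where $\vartheta>0$ depends only on $\mathcal O$, $I$ and $\Gamma$. By Lemma~\ref{lem:pole}, $e^{CL}\delta^\vartheta\ge c$.
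\end{proof}

\subsection{Bounding the condition number from below}

To apply Lemma~\ref{lem:real} we need the inclusion to be spread over many KL modes.

\begin{lem}\label{lem:flat}
For each $\eta'>0$ there is $C$ such that, for all small $\rho$, one can find $x_0\in U$ and a finite index set $\mathcal K$ for which $h'=h1_{\mathcal K}$ satisfies
\[
\|b_{h-h'}\|_\infty\le\eta',\qquad\lambda_k\le C\rho^{2\beta}\ \text{ and }\ |h_k|\le C\rho^{\mu-\nu}\quad(k\in\mathcal K).
\]
\end{lem}

\begin{proof}
Let $y$ be the restriction of $h$ to any index set. By \eqref{eq:GN},
\[
\|b_y\|_\infty\le C\big(\rho^{-m/2}\|b_y\|_{L^2(D_*)}\big)^{\nu/\beta}\big(\rho^\nu|y|\big)^{m/(2\beta)} .
\]
Both brackets are bounded by \eqref{eq:h}, so $\|b_y\|_\infty$ is small when either is small. For the indices with $\lambda_k<\delta\rho^{2\beta}$ the first bracket is at most $C\sqrt\delta$. For those with $\lambda_k>\rho^{2\beta}/\delta$ the second is at most $C\sqrt\delta$. Fix $\delta$ so that these two parts contribute at most $\eta'/2$ together.

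The remaining set $\mathcal K_0$ has at most $C\rho^{-m}$ elements and does not depend on $x_0$. Put $g_k(x_0)=\rho^{-m}\int\psi_\rho\varphi_k\,dx$. Then $\sqrt{\lambda_k}\,h_k=\rho^mg_k(x_0)$, and so
\begin{equation}\label{eq:hk}
|h_k|\le C\rho^{m/2-\nu}|g_k(x_0)|,\qquad k\in\mathcal K_0 .
\end{equation}
For a trigonometric expansion $|g_k|\le C$, and we take $\mathcal K=\mathcal K_0$.

For the standard expansion we use the estimate
\begin{equation}\label{eq:ST}
\int_U|g_k|^{q_*}dx_0\le C\rho^{-1},\qquad k\in\mathcal K_0,\quad q_*=\frac{2(m+1)}{m-1},
\end{equation}
which is proved in Appendix~A. Let $\mathcal K$ consist of the $k\in\mathcal K_0$ with $|g_k(x_0)|\le K\rho^{-(m-1)/4}$. Since $q_*-2=4/(m-1)$,
\[
\int_U\sum_{k\in\mathcal K_0\setminus\mathcal K}\lambda_kh_k^2\,dx_0\le\rho^{2m}\sum_{k\in\mathcal K_0}K^{2-q_*}\rho\int_U|g_k|^{q_*}dx_0\le CK^{2-q_*}\rho^m .
\]
Take $K$ large and choose $x_0$ where the integrand is at most its mean. Then the first bracket is small for the index set $\mathcal K_0\setminus\mathcal K$, and this part contributes at most $\eta'/2$. On $\mathcal K$, \eqref{eq:hk} gives $|h_k|\le C\rho^{(m+1)/4-\nu}$.
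\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:lower}
Let $m\ge2$ and $0<\nu<\mu$, where $\mu=m/2$ for a trigonometric expansion and $\mu=(m+1)/4$ for the standard expansion. There are $c,\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every real representation $v$ with $\|u-v\|\le\epsilon$, of any rank $r$ and in any number $d$ of variables, satisfies
\[
\min\big\{S(v),\ r\,\kappa(B_k)\big\}\ge\exp\Big(c\big(\log\tfrac1\epsilon\big)^{2\mu/(\mu+\nu)}\Big),\qquad k=0,\dots,d .
\]
The bound on $S(v)$ also holds for every real scalar representation with $\|J-v\|\le\epsilon$.
\end{thm}

\begin{proof}
Integration over $D$ turns a representation of $u$ into one of $J$, and multiplies the error and $S(v)$ by at most a constant. By Lemma~\ref{lem:cond}(a), it is therefore enough to prove the last statement.

For small $\rho$ set
\[
L=\rho^{-\mu-\nu},\qquad p=\lceil C_0L\rceil .
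\]
Since $\nu<\mu$, we have $\rho^{-2\nu}=o(L)$ and $L=o(\rho^{-2\mu})$ as $\rho\to0$. Take $x_0$ and $h'$ from Lemma~\ref{lem:flat} with $\eta'=1/(8eC_0C_1)$. Below we use Markov's inequality in the form $\varpi\{|F|>e\|F\|_{L^{2p}(\varpi)}\}\le e^{-2p}$.

By Lemma~\ref{lem:mom} and \eqref{eq:h},
\[
\|(h-h')\cdot\xi\|_{L^{2p}(\varpi)}\le C_1\big(C\sqrt p\,\rho^{-\nu}+p\eta'\big)\le\frac{L}{2e}
\]
for small $\rho$. Hence
\begin{equation}\label{eq:bad1}
\varpi\{|(h-h')\cdot\xi|>L/2\}\le e^{-2C_0L}.
\end{equation}

Next put $w=\rho^\nu h'$. Then $|w|\le C$ and $\max_k|w_k|\le C\rho^\mu\le1$, and \eqref{eq:band} gives $\|b_{w*y}\|_\infty\le C|y|/L$. For a standard Gaussian sequence $g$, concentration and \eqref{eq:sup} yield
\[
\big(\E|w*g|^{2p}\big)^{1/(2p)}\le C(1+\sqrt p\,\rho^\mu)\le C,\qquad\big(\E\|b_{w*g}\|_\infty^{2p}\big)^{1/(2p)}\le C\sqrt p/L .
\]
For fixed $\xi$, the variable $(w*g)\cdot\xi$ is Gaussian with standard deviation $|w*\xi|$. So Fubini's theorem and Lemma~\ref{lem:mom} give
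\[
c\sqrt p\,\big\|\,|w*\xi|\,\big\|_{L^{2p}(\varpi)}\le\Big(\E\|(w*g)\cdot\xi\|_{L^{2p}(\varpi)}^{2p}\Big)^{1/(2p)}\le C\big(\sqrt p+p^{3/2}/L\big)\le C\sqrt p .
\]
Hence there is $C_2$ with
\begin{equation}\label{eq:bad2}
\varpi\{|h'*\xi|>C_2\rho^{-\nu}\}\le e^{-2C_0L}.
\end{equation}

Let $\Omega=\{|h'\cdot\xi|\ge L/2,\ |h'*\xi|\le C_2\rho^{-\nu}\}$. Lemma~\ref{lem:high}, \eqref{eq:bad1} and \eqref{eq:bad2} show that
\[
\|1_\Omega\widehat J\,\|^2=\varpi(\Omega)\ge e^{-C_0L}-2e^{-2C_0L}\ge\tfrac14e^{-C_0L}.
\]
Given a small $\epsilon$, choose $\rho$ so that $\epsilon=\frac14e^{-C_0L/2}$. If $\|J-v\|\le\epsilon$, then by unitarity and Lemma~\ref{lem:real},
\[
\epsilon\le\|1_\Omega\widehat v\|\le\sqrt2\exp\Big(-\frac{\rho^{-2\mu}}{16C_2^2}\Big)S(v).
\]
Finally, $\rho^{-2\mu}=L^{2\mu/(\mu+\nu)}$, this exponent exceeds one, and $L$ is comparable to $\log(1/\epsilon)$.
\end{proof}

\subsection{Bounding the condition number from above}

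We first construct a complex representation and then convert it into a real one. Let $\mathcal D_{N,P}$ be the orthogonal projection onto the span of the $H_\n(z)$ with $\sum_{k>N}n_k\le P$. In particular, $\mathcal D_{N,0}$ is the conditional expectation given $z_1,\dots,z_N$.

\begin{lem}\label{lem:deg}
For integers $N\ge2$ and $1\le p\le P+1$,
\[
\|u-\mathcal D_{N,P}u\|^2\le\Big(\frac{C\,N^{-2\nu/m}\,p\,(p+\log N)}{P+1}\Big)^p .
\]
\end{lem}

\noindent The proof is in Appendix~A.

\begin{lem}\label{lem:complex}
Let $q>\max\{2,m/\nu\}$ and $0<\epsilon<1/2$. There is a complex representation $v$ with
\[
\|u-v\|\le C\epsilon,\qquad r,d\le C\epsilon^{-q},\qquad S(v)\le C\epsilon^{1-q/2},
\]
each of whose terms is an element of $V$ times some $E_t(z)$, $t\in\C^d$.
\end{lem}

\begin{proof}
We use two published results. By \cite[Section 4]{BCM}, the field has an expansion $b=\sum_jy_j\theta_j$ on $D$ with independent standard Gaussians $y_j$. The $\theta_j$ are arranged in levels. Level $\ell$ has $O(2^{m\ell})$ members, and the sum of their absolute values is at most $C2^{-\nu\ell}$ on $D$. Number them from coarse to fine and fix $1/q<\sigma<\nu/m$. Then $\sum_j\varrho_j|\theta_j|$, with $\varrho_j=cj^\sigma$, converges uniformly, and its supremum is less than $(\log2)/\sqrt2$ if $c$ is small. Under this condition and $\sum_je^{-\varrho_j^2}<\infty$, it is shown in \cite[Sections 3 and 4]{BCDM} that the coefficients of $u=\sum_\n u_\n H_\n(y)$ satisfy
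\[
\sum_\n W_\n\|u_\n\|_V^2<\infty,\qquad W_\n=\prod_j\Big(1+n_j\varrho_j^2+\binom{n_j}{2}\varrho_j^4\Big).
\]

Put $c_\n^2=\prod_{j:n_j>0}e\sqrt{n_j}$. Since $q>2$ and $\sigma q>1$,
\[
\sum_\n c_\n^2W_\n^{-q/2}\le\prod_j\Big(1+Cj^{-\sigma q}\sum_{n\ge1}n^{1/2-q}\Big)<\infty .
\]
Truncation to the finite set $\Lambda=\{\n:W_\n\le\epsilon^{-2}\}$ has error at most $C\epsilon$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{\n\in\Lambda}c_\n\|u_\n\|_V\Big)^2\le C\sum_{\n\in\Lambda}c_\n^2/W_\n\le C\epsilon^{2-q}.
\]
In one variable, for $n\ge1$,
\[
H_n=\Big(\frac{n!\,e^n}{n^n}\Big)^{1/2}\frac1{2\pi}\int_0^{2\pi}e^{-in\phi}\,\frac{E_{\sqrt ne^{i\phi}}}{\|E_{\sqrt ne^{i\phi}}\|}\,d\phi,\qquad\frac{n!\,e^n}{n^n}\le e\sqrt n .
\]
So the truncated series equals $S$ times the mean of a random term $v_0E_t(y)$ of norm one, with $S\le C\epsilon^{1-q/2}$. We apply Maurey's sampling argument \cite{Pis}. Replacing the mean by an average of $r$ independent samples gives a mean square error of at most $S^2/r$. For $r=\lceil S^2/\epsilon^2\rceil$, some choice of samples has error at most $\epsilon$.

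It remains to return to the KL variables. Take $y$ and $z$ conditionally independent given $b$, which makes them jointly Gaussian. Conditional expectation given $z_1,\dots,z_d$ is a contraction. It maps $E_t(y)$ to $E_{t'}(z)$, where $t_k'=\E[(t\cdot y)z_k]$ for $k\le d$. By Lemma~\ref{lem:deg} with $p=1$ and $P=0$, it changes $u$ by at most $C\epsilon$ when $d=\lceil\epsilon^{-q}\rceil$.
\end{proof}

\begin{lem}\label{lem:realify}
Let $t\in\C^d$, $1\le N<d$, $P\ge0$, $K=N+P$ and $0<\delta\le1/2$. There are at most $(K+1)(2K+1)$ real product functions $w_j$ of norm one, and numbers $a_j\in\C$, with
\[
\Big\|\mathcal D_{N,P}\frac{E_t}{\|E_t\|}-\sum_ja_jw_j\Big\|\le(C\delta)^K,\qquad\sum_j|a_j|\le(C/\delta)^K .
\]
The constant $C$ is absolute.
\end{lem}

\begin{proof}
We interpolate twice. For $n+1$ equispaced nodes in $[-1,1]$, the moduli of the Lagrange polynomials sum to at most $(2n)^n/n!\le(2e)^n$ on the closed unit disc.

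Let $f_1,\dots,f_N$ be the first $N$ normalized factors of $E_t$, and write the part of $t$ with indices $k>N$ as $\tilde t=t'+it''$. The function
\[
\Psi(\tau)=\prod_{k\le N}(\operatorname{Re}f_k+\tau\operatorname{Im}f_k)\cdot e^{-|\tilde t|^2/2}\,\mathcal D_{N,P}E_{t'+\tau t''}
\]
is a polynomial in $\tau$ of degree at most $K$, and $\Psi(i)$ is the function to be approximated. So $\Psi(i)$ is a combination of $K+1$ values $\Psi(\tau)$, $\tau\in[-1,1]$, with coefficients of total modulus at most $(2e)^K$. For such $\tau$ the product over $k\le N$ is real and has norm at most $2^{N/2}$. The other factor is $\sum_{n\le P}\beta_nH_n(\mathbf e\cdot z)$, where $\mathbf e$ is a real unit vector supported on $N<k\le d$ and
\[
\beta_n=e^{-|\tilde t|^2/2}\,|t'+\tau t''|^n/\sqrt{n!}\le2^{n/2}.
\]

It now suffices to approximate all $H_n(\mathbf e\cdot z)$, $n\le K$, with the stated bounds by the same $2K+1$ real product functions of $z_{N+1},\dots,z_d$. The entire function $\zeta\mapsto E_{\zeta\mathbf e}$ has norm $e^{|\zeta|^2/2}$ and Taylor coefficients $H_n(\mathbf e\cdot z)/\sqrt{n!}$. For real $\zeta$ its values are real product functions. Interpolate it at $2K+1$ equispaced nodes in $[-\delta\sqrt K,\delta\sqrt K]$. Hermite's remainder formula on the circle $|\zeta|=\sqrt K$ bounds the error on $|\zeta|\le\delta\sqrt K$ by $(C\delta)^{2K}$. Extract the $n$th Taylor coefficient by Cauchy's formula on $|\zeta|=\delta\sqrt K$, and note that $\sqrt{n!}\,(\delta\sqrt K)^{-n}\le\delta^{-K}$. This gives an error of at most $(C\delta)^K$ and coefficients of total modulus at most $(C/\delta)^K$.
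\end{proof}

\begin{thm}\label{thm:upper}
Let $m\ge2$, $\nu>0$ and $q>\max\{2,m/\nu\}$, and use either expansion. For all small $\epsilon$ there are a complex and a real representation, each with $\|u-v\|\le\epsilon$ and $r,d\le\epsilon^{-q}$, such that $S(v)$ and $\kappa(B_0),\dots,\kappa(B_d)$ are at most
\[
\begin{cases}
\epsilon^{-C}&\text{in the complex case},\\[2pt]
\exp\Big(C\big(\log\tfrac1\epsilon\big)^{\max\{1,\,2m/(m+2\nu)\}}\Big)&\text{in the real case}.
\end{cases}
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:cond}(b) we need only bound $S(v)$. Constant factors in the error, and constant or logarithmic factors in $r$ and $d$, are absorbed by rescaling $\epsilon$ and starting from a slightly smaller $q$. The complex case is then Lemma~\ref{lem:complex}.

For the real case let $L=\log(1/\epsilon)$ and
\[
N=\big\lceil L^{\max\{1,\,2m/(m+2\nu)\}}\big\rceil,\qquad p=\lceil2L\rceil .
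\]
Then $N^{-2\nu/m}p(p+\log N)\le CN$. If $P$ is a large fixed multiple of $N$, Lemma~\ref{lem:deg} gives $\|u-\mathcal D_{N,P}u\|^2\le e^{-p}\le\epsilon^2$. With $v$ from Lemma~\ref{lem:complex}, it follows that $\|u-\mathcal D_{N,P}v\|\le C\epsilon$.

Apply Lemma~\ref{lem:realify} to each term of $v$. Since $K=N+P\ge L$, a small fixed $\delta$ makes the total error $(C\delta)^KS(v)$ at most $\epsilon$. The rank grows by a factor $O(K^2)=O(L^4)$, and the sum of the $s$-values by a factor of at most $e^{CN}$. All factors in the variables $z_k$ are now real. Since $u$ is real, we may absorb the coefficients into the spatial factors and replace those by their real parts.
\end{proof}

For trigonometric expansions the two theorems match.

\begin{cor}\label{cor:sharp}
Use a trigonometric expansion with $m\ge2$, and fix $q>\max\{2,m/\nu\}$. Let $\kappa_{\R}(\epsilon)$ and $\kappa_{\C}(\epsilon)$ be the infima of $\max_k\kappa(B_k)$ over real and complex representations with $\|u-v\|\le\epsilon$ and $r\le\epsilon^{-q}$. As $\epsilon\to0$,
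\[
\log\kappa_{\C}(\epsilon)=O\big(\log\tfrac1\epsilon\big),\qquad
\log\kappa_{\R}(\epsilon)=\begin{cases}\Theta\big((\log\tfrac1\epsilon)^{2m/(m+2\nu)}\big),&\nu<m/2,\\[2pt]O\big(\log\tfrac1\epsilon\big),&\nu\ge m/2.\end{cases}
\]
\end{cor}

\section{Examples}\label{sec:ex}

\subsection{Sine function}

The function $F=\sin(z_1+\dots+z_d)$ shows the mechanism without any PDE. It has a complex representation with $r=2$ and $S=1$, and a real one of rank $d$ \cite{BM}. Under the squared transforms of $e^{\pm i(z_1+\dots+z_d)}$, the variables $\xi_1,\dots,\xi_d$ are independent Gaussians with mean $\pm2$ and variance one. Both measures therefore concentrate on
\[
\Omega=\Big\{\Big|\sum_{k\le d}\xi_k\Big|\ge d,\ \sum_{k\le d}\xi_k^2\le6d\Big\}.
\]
Since $\|F\|^2\to1/2$, we get $\|1_\Omega\widehat F\|^2\to1/2$ as $d\to\infty$. By Lemma~\ref{lem:real}, for large $d$ every real $v$ with $\|F-v\|\le1/2$ has $S(v)\ge ce^{d/24}$, whatever its rank. In Theorem~\ref{thm:lower} the inclusion plays the part of such a sine in about $\rho^{-2\mu}$ variables.

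\subsection{Exponential covariance}

The covariance $\exp(-|x-x'|/l_c)$, with the Euclidean norm, is the case $\nu=1/2$. Theorem~\ref{thm:lower} applies to it for both expansions and every $m\ge2$, with any variance and correlation length. Real representations of polynomial rank have $\log\kappa(B_k)\ge c(\log\frac1\epsilon)^a$, with the following exponents $a$.
\begin{center}
\medskip
\begin{tabular}{|l|c|c|}
\hline
expansion & $m=2$ & $m=3$\\
\hline\hline
trigonometric (sharp) & $4/3$ & $3/2$\\
\hline
standard (lower bound) & $6/5$ & $4/3$\\
\hline
\end{tabular}
\medskip
\end{center}
These bounds include discretized representations, since finite element functions and polynomial interpolants are admissible factors. They also carry over to randomized ALS. The least squares operator in direction $k$ has condition number $\kappa(B_k)^{1/2}$. If a sketch has condition number at most $K$ on the range of that operator, the sketched matrix has condition number at least $\kappa(B_k)^{1/2}/K$.

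\subsection{Greedy rank-one approximation}

Separated representations are often built one term at a time \cite{Nouy}. Consider the following version in $L^2(\gamma;V)$, over $\R$ or over $\C$. Start from $R_0=u$. At step $n$, choose a product function $w_n$ of norm one for which $|\langle R_n,w_n\rangle|$ is at least half of its supremum, and set $R_{n+1}=R_n-\langle R_n,w_n\rangle w_n$.

\begin{cor}\label{cor:greedy}
Under the assumptions of Theorem~\ref{thm:lower}, and for small $\epsilon$, the number of steps needed to reach $\|R_n\|\le\epsilon$ is at least $\exp\big(c(\log\frac1\epsilon)^{2\mu/(\mu+\nu)}\big)$ over $\R$, and at most $\epsilon^{-C}$ over $\C$.
\end{cor}

\begin{proof}
Put $s_n=|\langle R_n,w_n\rangle|$ and $a_n=\|R_n\|^2$, so that $a_{n+1}=a_n-s_n^2$. Then $\sum_{j<n}s_j\le\sqrt n\,\|u\|$, and the real case follows from Theorem~\ref{thm:lower}.

For the complex case we adapt an argument of DeVore and Temlyakov \cite{DT}. Take $v$ with $\|u-v\|\le\epsilon/2$ and $S(v)\le\epsilon^{-C}$, and let $S_n=S(v)+\sum_{j<n}s_j$. The function $R_n-(u-v)$ has a representation whose $s$-values sum to $S_n$. Hence $a_n\le\frac\epsilon2\sqrt{a_n}+2s_nS_n$. As long as $a_n>\epsilon^2$, this gives $s_n\ge a_n/(4S_n)$, and so
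\[
a_{n+1}\le a_ne^{-s_n/(4S_n)},\qquad S_{n+1}\le S_ne^{s_n/S_n}.
\]
Thus $a_n^4S_n$ does not increase, and $s_n\ge\epsilon^{10}/(4a_0^4S_0)$. Since $\sum_ns_n^2\le a_0$, there are at most $\epsilon^{-C}$ such steps.
\end{proof}

The real bound uses only $\sum_ls_l^2\le\|u\|^2$. It therefore also applies to the number of terms in a truncated expansion in any real orthonormal product basis of the KL variables, even one chosen with knowledge of $u$.

\section{Discussion and conclusions}\label{sec:disc}

For rough lognormal coefficients in KL variables, the ill-conditioning of real canonical approximations is forced by the solution. It cannot be removed by a better initial guess, a different optimizer or polynomially many extra terms. A penalty $\delta\sum_ls_l^2$ does not avoid the obstruction either: an iterate with error $\epsilon$ and bounded penalized objective has $S(v)^2\le Cr/\delta$, so $r/\delta$ must be superpolynomial. Complex factors remove the obstruction without any change of variables, although the PDE and its solution are real. This suggests running ALS and its randomized variants over $\C$ and taking the real part at the end.

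The results are asymptotic, and we have not estimated the constants. Theorem~\ref{thm:upper} proves that good representations exist, not that ALS finds them, and Corollary~\ref{cor:greedy} counts steps without bounding the cost of a step. The experiments of \cite{RDB} use an affine coefficient with five uniform variables and a separable covariance. That model is not covered here, and we do not claim to explain the condition numbers observed for it.

For the standard expansion, the range $(m+1)/4\le\nu<m/2$ and the sharp exponent remain open. The only loss occurs in Lemma~\ref{lem:flat}. If the KL eigenfunctions are uniformly bounded near $\overline U$, that lemma holds with $\mu=m/2$, and so does Corollary~\ref{cor:sharp}.

\section{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
(a) Let $s=(s_l)$. By \eqref{eq:schur},
\[
\|v\|^2=s^T(B_k*G_k)s\ge\lambda_{\min}(B_k)\,|s|^2\ge\lambda_{\min}(B_k)\,S(v)^2/r .
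\]
Also $\lambda_{\max}(B_k)\ge1$, since the diagonal entries equal one.

(b) We select terms by maximal volume, as in rank-revealing factorizations \cite{GE}. Let $w_l=v_1^l\cdots v_d^l$ and $\tau=\epsilon/S$. Choose $\mathcal I\subset\{1,\dots,r\}$ to maximize $\tau^{-2\#\mathcal I}$ times the Gram determinant of $(w_l)_{l\in\mathcal I}$. This set is not empty, because $\tau<1$. Adding an index does not increase the quantity, so every $w_l$ is within $\tau$ of the selected span. Removing an index does not increase it either, so each selected $w_l$ is at distance at least $\tau$ from the span of the other selected ones. The inverse of their Gram matrix thus has trace at most $r/\tau^2$, and the smallest eigenvalue of the Gram matrix is at least $\tau^2/r$.

Project every $w_l$ onto the selected span. This changes $v$ by at most $\epsilon$ and gives a function $\sum_{l\in\mathcal I}f_lw_l$ of norm at most $S$. Hence $\|f_l\|_V\le S\sqrt r/\tau$. Choose orthonormal $o_l\in V$ orthogonal to all the $f_l$, and let
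\[
v'=\sum_{l\in\mathcal I}\big(f_l+\tfrac\epsilon r\,o_l\big)w_l .
\]
Then $\|v-v'\|\le2\epsilon$ and $S(v')\le r(1+S\sqrt r/\tau)$. For this representation $\lambda_{\min}(B_0)\ge\tau^2/r$. For $k\ge1$, \eqref{eq:schur} gives
\[
\lambda_{\min}(B_k)\ge\lambda_{\min}(G_0)\ge(\epsilon/r)^2\,(1+S\sqrt r/\tau)^{-2}.
\]
All the $B_k$ have largest eigenvalue at most $r$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ST}]
The idea is that, away from the boundary, $\varphi_k$ has its frequencies near a sphere. Let $\mathcal F$ be the Fourier transform on $\R^m$, and let $\mathcal C$ be convolution with the covariance. Its symbol is $\mathfrak c(\omega)=\mathrm{const}\cdot(l_c^{-2}+|\omega|^2)^{-\beta}$. Extend $\varphi_k$ by zero. Then $\mathcal C\varphi_k=\lambda_k\varphi_k$ in $D$, and
\[
\|\varphi_k\|_{H^{-\beta}(\R^m)}^2\le C\langle\mathcal C\varphi_k,\varphi_k\rangle=C\lambda_k .
\]
Fix $\chi\in C_c^\infty(D)$ equal to one near $\overline U$, and put $f=\chi\varphi_k$. We have $(\mathcal C-\lambda_k)f=[\mathcal C,\chi]\varphi_k$. The commutator is a pseudodifferential operator of order $-2\beta-1$, so
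\[
\|(\mathcal C-\lambda_k)f\|_{H^{\beta+1}}\le C\sqrt{\lambda_k}.
\]
Let $R$ be the radius at which $\mathfrak c=\lambda_k$. For $k\in\mathcal K_0$ and small $\rho$, $R\ge1$ is comparable to $1/\rho$ and $\lambda_k$ is comparable to $R^{-2\beta}$. Since $\beta>1$,
\begin{align*}
(1+|\omega|)^{\beta+1}|\mathfrak c(\omega)-\lambda_k|&\ge c\lambda_k(1+|\omega|)^{1-\beta}(R+|\omega|)^{2\beta-1}\big||\omega|-R\big|\\
&\ge c\sqrt{\lambda_k}\,\big||\omega|-R\big| .
\end{align*}
Hence $\|(|\omega|-R)\mathcal Ff\|_{L^2}\le C$. Let $f_j$ be the part of $f$ with frequencies $j\le|\omega|<j+1$. As $\|f\|_{L^2}\le C$, the Cauchy--Schwarz inequality with weights $1+|j-R|$ gives $\sum_j\|f_j\|_{L^2}\le C$.

The Stein--Tomas restriction theorem \cite[Chapter IX]{Stein}, rescaled and integrated in the radius, states that
\[
\|F\|_{L^{q_*}}\le C(1+j)^{1/q_*}\|F\|_{L^2}
\]
for every $F$ with frequencies in the $j$th shell. On $U$ and for small $\rho$, $g_k$ is the convolution of $f$ with $\rho^{-m}\psi(\cdot/\rho)$, whose multiplier is at most $C/(1+\rho|\omega|)$ in modulus. Therefore
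\[
\|g_k\|_{L^{q_*}(U)}\le C\sum_j\frac{(1+j)^{1/q_*}}{1+\rho j}\,\|f_j\|_{L^2}\le C\rho^{-1/q_*}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deg}]
As in \cite{BCDM}, we pass from derivatives to Hermite coefficients. Fix $d>N$. Let $\mathbf j$ range over the multi-indices of order $p$ supported on $N<k\le d$, and let $g$ be a standard complex Gaussian vector on these coordinates. The monomials $g^{\mathbf j}$ are orthogonal with $\E|g^{\mathbf j}|^2=\mathbf j!$. The sum $\sum_{\mathbf j}\partial^{\mathbf j}u(z)\,g^{\mathbf j}/\mathbf j!$ is the $p$th Taylor coefficient of $\zeta\mapsto u(b+\zeta b_g)$. Cauchy's estimate on $|\zeta|=1/\|b_g\|_\infty$, together with \eqref{eq:LM}, \eqref{eq:band} and \eqref{eq:sup}, gives
\[
\sum_{\mathbf j}\frac{\|\partial^{\mathbf j}u(z)\|_V^2}{\mathbf j!}\le Ce^{2\|b\|_\infty}\,\E_g\|b_g\|_\infty^{2p}\le e^{2\|b\|_\infty}\big(CN^{-2\nu/m}(p+\log N)\big)^p .
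\]
Write $u=\sum_\n u_\n H_\n(z)$. Then $\|\partial^{\mathbf j}u\|^2/\mathbf j!=\sum_\n\binom{\n}{\mathbf j}\|u_\n\|_V^2$. Integrate in $z$, sum over $\mathbf j$ by Vandermonde's identity, and let $d\to\infty$. We obtain
\[
\sum_\n\binom{\sum_{k>N}n_k}{p}\|u_\n\|_V^2\le\big(CN^{-2\nu/m}(p+\log N)\big)^p .
\]
On the indices removed by $\mathcal D_{N,P}$ the binomial coefficient is at least $((P+1)/p)^p$.
\end{proof}

\end{document}
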